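# A short proof of the noise threshold for approximately-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $\tilde f$ is within $\Delta$ of a 1-Lipschitz convex function on a convex set of diameter 1 in $\mathbb R^d$. Li and Risteski showed that, on well-conditioned bodies, the threshold for minimizing $\tilde f$ to accuracy $\epsilon$ in polynomial time is $\Delta\approx\max\{\epsilon^2/\sqrt d,\epsilon/d\}$. We give a short, self-contained proof of their upper and lower bounds.

A quadratic penalty extends $\tilde f$ to an approximately convex function on all of $\mathbb R^d$, which removes the differential analysis of the projection map. The rate $\epsilon/d$, originally imported from the theory of log-concave sampling, follows from one change of variables. The lower bound follows from a counting argument, which also shows that the worst-case threshold over arbitrary convex bodies is $\epsilon/d$, up to a logarithm.

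## 1 Introduction

A convex function can be minimized efficiently from its values. If each value carries an adversarial error of size $\Delta$, repeating a query does not help, and the observed function $\tilde f$ may have many local minima. How large can $\Delta$ be if we want a point $\tilde x$ with $\tilde f(\tilde x)\le\inf\tilde f+\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$? Li and Risteski [LR16] answered this with two theorems.

**Theorem** (Algorithmic upper bound, informal). *On a well-conditioned body of diameter 1, polynomial time suffices when $\Delta=O(\max\{\epsilon^2/\sqrt d,\epsilon/d\})$.*

**Theorem** (Information-theoretic lower bound, informal). *On some body of diameter 1, polynomially many queries do not suffice when $\Delta=\tilde\Omega(\max\{\epsilon^2/\sqrt d,\epsilon/d\})$.*

We reprove both, in stronger form. Beyond elementary convexity and probability, we use only the divergence theorem. For completeness we also include a known proof that the hard body can be a ball, which uses the standard bound on spherical caps.

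## 2 Prior work

**The lower bound.** Singer and Vondrák [SV15] proved lower bounds by hiding a random instance behind a fixed function. The proof in [LR16] follows this scheme on the ball, with a convex envelope of $\|x\|^{1+\alpha}$ and three parameter regimes. Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [PPTG26] replaced the envelope by the support function of a spherical belt. Theirs is the simplest earlier proof we know.

Our instance in Section 4.1 needs no radial term and no concentration on the sphere, and it is hard at a smaller noise level. Its domain is a polytope. For the ball we have no simplification of [PPTG26], and Section 4.2 presents their construction.

**The rate $\epsilon^2/\sqrt d$.** The algorithm of [LR16] applies the gradient estimator of Flaxman, Kalai and McMahan [FKM05] to $\tilde f(\Pi x)+\|x-\Pi x\|$, where $\Pi$ is the projection onto the body. This extension need not be convex even without noise, and most of the proof goes into differentiating $\Pi$ and bounding the resulting curvature terms.

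When the boundary causes no trouble, the analysis of noisy descent is short and well known; see [DTTG22], and [PPTG26, Proposition IV.1] for the ball. We use that analysis with a different extension, which is close to a Moreau envelope [Mor65]. Convex extensions built from the gauge of the body play a similar role in bandit optimization [Lat26].

**The rate $\epsilon/d$.** Here [LR16] invokes Belloni, Liang, Narayanan and Rakhlin [BLNR15]. That proof combines conductance bounds for hit-and-run, a one-dimensional sampler, annealing and isotropic rounding. The sampling approach goes back to Applegate and Kannan [AK91]. Obozov, Dvinskikh and Gasnikov [ODG27, Theorem 5] also allow stochastic noise, but they lose logarithmic factors and do not bound the running time.

The closest argument to ours is that of Zhang, Liang and Charikar [ZLC17]. From them we take the ideas of bounding a hitting time, of comparing with a noiseless objective, and of certifying escape by moving points along a vector field. Their analysis goes through restricted conductance and Cheeger constants. For convex functions it uses log-concave isoperimetry and loses a logarithm. Our walk allows a direct $L^2$ estimate instead. It uses a randomly shifted grid, as in Neal [Nea17], and resamples locally, as in the proximal sampler [LST21].

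## 3 Overview of results

Throughout, $\mathcal K\subset\mathbb R^d$ is compact and convex with diameter 1. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_r(z)$ for the closed ball. As in [LR16], the accuracy satisfies $0<\epsilon\le1$, and an algorithm may evaluate $\tilde f$ on $\mathcal K$ and compute the Euclidean projection $\Pi$ onto $\mathcal K$. Time counts these calls, real operations and random draws.

**Definition 3.1.** A Borel function $\tilde f:\mathcal K\to\mathbb R$ is *$\Delta$-approximately convex* if $|\tilde f-f|\le\Delta$ for some convex 1-Lipschitz $f:\mathcal K\to\mathbb R$. An *$\epsilon$-minimizer* is a point $\tilde x\in\mathcal K$ with $\tilde f(\tilde x)\le\inf_{\mathcal K}\tilde f+\epsilon$.

**Theorem 3.1** (Information-theoretic lower bound). *Let $d,N\ge1$, $\epsilon\le1/8$ and $k=\lceil\log_2(4N+4)\rceil$. Consider either of the following settings:*

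*(a) $\mathcal K$ is a suitable polytope, depending only on $d$ and $k$, and $\Delta\ge32k\,\epsilon/d$;*

*(b) $\mathcal K=\mathbb B_{1/2}(0)$ and $\Delta\ge32k\max\{\epsilon^2/\sqrt d,\epsilon/d\}$.*

*Then every randomized algorithm with at most $N$ queries fails, with probability at least $1/2$, to find an $\epsilon$-minimizer of some $\Delta$-approximately convex function on $\mathcal K$.*

For $N=\lfloor(d/\epsilon)^c\rfloor$ with $c\ge1$, we have $32k\le96c\log_2(d/\epsilon)\le(13c\ln(d/\epsilon))^2$. So part (a) alone implies [LR16, Theorem 3.1], for every $d$ and every $\epsilon\le1/8$. Part (b) shows that the upper bound is nearly tight on a well-conditioned body.

**Definition 3.2** ([LR16]). For $\mu\ge1$, the body $\mathcal K$ is *$\mu$-well-conditioned* if $\mathcal K=\{F\le0\}$, where at each point of $\partial\mathcal K$ the function $F$ is twice differentiable, $\nabla F\ne0$, and $\|\nabla^2F\|_{\rm op}\le\mu\|\nabla F\|$.

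**Theorem 3.2** (Algorithmic upper bound). *An $\epsilon$-minimizer of a $\Delta$-approximately convex function can be found with probability at least $1-\delta$ in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ in each of these cases:*

*(a) $\mathcal K$ is arbitrary and $\Delta\le\dfrac{\epsilon}{128d}$;*

*(b) $\mathcal K$ is $\mu$-well-conditioned and $\Delta\le\dfrac{\epsilon\min\{\epsilon,1/\mu\}}{128\sqrt d}$.*

Since $\min\{\epsilon,1/\mu\}\ge\epsilon/\mu$, this contains [LR16, Theorem 3.2], which assumes $\Delta\le\max\{\epsilon^2/(\mu\sqrt d),\epsilon/d\}/16348$. The same proof gives their condition-free variant.

**Theorem 3.3** (Condition-free upper bound). *For arbitrary $\mathcal K$ and $\Delta\le\max\{\epsilon^2/\sqrt d,\epsilon/d\}/128$, the conclusion of Theorem 3.2 holds with the infimum of $\tilde f$ taken over $\{x:\mathbb B_\epsilon(x)\subseteq\mathcal K\}$.*

### 3.1 Proof techniques

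For the lower bound, we hide a small set of coordinates. The objective is low only when many of them are large at once. A feasible point has few large coordinates, so a query is unlikely to reveal anything.

For the upper bound, we extend $\tilde f$ by adding the *squared* distance to $\mathcal K$. The result is uniformly close to a convex function, so both algorithms may query across the boundary. Gradient descent then needs only a ball inside $\mathcal K$ containing the minimizer, and it need not know where that ball is.

For the rate $\epsilon/d$, we run a random walk at one fixed temperature $\tau$. Contracting space toward the minimizer by a factor $1+s$ loses a factor of at most $e^{sd}$ in volume. At points that are $\epsilon/2$-suboptimal, it gains a factor of at least $e^{s\epsilon/(2\tau)}$ in the noiseless Gibbs density. For $\tau=\epsilon/(4d)$ the gain is larger, and this forces the walk to leave the suboptimal region.

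## 4 Information-theoretic lower bound

Call a random function $\tilde f$ *hidden behind* a fixed function $G$ if

$$
\inf\tilde f<\inf G-\epsilon\ \text{ always},\qquad
\Pr[\tilde f(x)\ne G(x)]\le2^{1-k}\ \text{ for each }x\in\mathcal K .
$$

In the two constructions we assume $d>32k$. The remaining case is trivial and is treated at the end.

### 4.1 The family $\{f_S\}$

**Construction 4.1.** Let $\Delta_0=32k\epsilon/d<\epsilon$ and

$$
\mathcal K=\Big\{x\in\big[0,\tfrac1{2\sqrt k}\big]^d:\ \sum_i x_i\le\sqrt k\Big\}.
$$

For a uniformly random set $S$ of $2k$ coordinates, put

$$
f_S(x)=-\frac{4\epsilon}{\sqrt k}\min_{I\subset S,\ |I|=k}\ \sum_{i\in I}x_i,
\qquad \tilde f_S=\min\{f_S,-\Delta_0\}.
$$

The diameter of $\mathcal K$ is 1. Indeed, $\|x-y\|^2\le\|x-y\|_\infty\|x-y\|_1\le1$, with equality for two points $\mathbf 1_S/(2\sqrt k)$ that have disjoint supports.

**Lemma 4.1.** *$\tilde f_S$ is $\Delta_0$-approximately convex and is hidden behind the constant $-\Delta_0$.*

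*Proof.* The function $f_S$ is a maximum of linear functions of slope $4\epsilon\le1$. It is nonpositive, so $|\tilde f_S-f_S|\le\Delta_0$. At $\mathbf 1_S/(2\sqrt k)$ it equals $-2\epsilon<-\Delta_0-\epsilon$.

Fix $x\in\mathcal K$. At most $d/8$ of its coordinates exceed $8\sqrt k/d$. The probability that $S$ contains at least $k$ of these is at most $\binom{2k}{k}8^{-k}\le2^{-k}$. Otherwise some $I$ avoids them all. Then $f_S(x)\ge-\Delta_0$, and so $\tilde f_S(x)=-\Delta_0$. ∎

### 4.2 The family $\{f_w\}$ on the ball

**Construction 4.2** ([PPTG26]). Let $\beta=\sqrt{2k/d}<1$ and $\gamma=2\epsilon+\beta/2$. For a uniformly random unit vector $w$, put

$$
\sigma_w(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,w\rangle|\le\beta\},
$$

$$
f_w(x)=\max\{\sigma_w(x)-\gamma,\ -4\epsilon\langle w,x\rangle\},\qquad G(x)=\max\{\|x\|-\gamma,\ 0\}.
$$

Call $x$ *typical* if $|\langle w,x\rangle|\le\beta\|x\|$. Let $\tilde f_w$ equal $G$ at typical points and $f_w$ elsewhere.

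**Lemma 4.2.** *In setting (b), $\tilde f_w$ is $\Delta$-approximately convex and is hidden behind $G$.*

*Proof.* The function $f_w$ is convex and 1-Lipschitz. At a typical $x$ we have $\sigma_w(x)=\|x\|$. If also $\|x\|\ge2\gamma$, then $\|x\|-\gamma\ge4\epsilon\|x\|$, so $f_w(x)=G(x)$. If instead $\|x\|<2\gamma$, then

$$
|f_w(x)-G(x)|\le4\epsilon|\langle w,x\rangle|\le8\epsilon\beta\gamma=16\epsilon^2\beta+4\epsilon\beta^2\le\Delta .
$$

The point $w/2$ is atypical and has value $-2\epsilon$, whereas $G\ge0$. Finally, the spherical cap bound [Bal97, Lemma 2.2] says that a fixed $x$ is atypical with probability at most $2e^{-d\beta^2/2}\le2^{1-k}$. ∎

### 4.3 Putting everything together

*Proof of Theorem 3.1.* If $d>32k$, the lemmas supply a hidden $\Delta$-approximately convex function. If $d\le32k$, then $\Delta\ge\epsilon$ and any body will do. Take $f=0$ and $G=\epsilon$, and let $\tilde f$ equal $G$ except at one uniformly random point, where it is $-\epsilon$.

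Fix the algorithm's random choices and run it on $G$. This determines at most $N$ queries and one output. With probability at least $1-(N+1)2^{1-k}\ge1/2$, the function $\tilde f$ agrees with $G$ at all these points. The run on $\tilde f$ is then identical, and its output has value at least $\inf G>\inf\tilde f+\epsilon$. Averaging over the algorithm's choices shows that some realization of $\tilde f$ causes failure with probability at least $1/2$. ∎

## 5 Algorithmic upper bound

Translate so that $0\in\mathcal K$. Then $\mathcal K\subseteq Q:=[-1,1]^d$. Let $x^*$ minimize $f$, and put $f^*=f(x^*)$. By increasing $\Delta$ if necessary, we may assume

$$
\frac{\epsilon}{128d}\le\Delta\le\frac{\epsilon}{128}.
$$

For $x\in\mathbb R^d$ define

$$
\tilde g(x)=\tilde f(\Pi x)+\frac{\|x-\Pi x\|^2}{4\Delta},
\qquad
g(x)=\min_{y\in\mathcal K}\Big\{f(y)+\frac{\|x-y\|^2}{4\Delta}\Big\}.
$$

The algorithms evaluate $\tilde g$. The Moreau envelope $g$ appears only in the analysis.

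**Lemma 5.1** (Extension). *The function $g$ is convex, and $|\tilde g-g|\le2\Delta$ on $\mathbb R^d$. Moreover, $g\ge f^*$ everywhere, $g\le f$ on $\mathcal K$, and $|g(x)-g(x')|\le\|x-x'\|_1/\Delta$ on $Q$.*

*Proof.* Minimizing a jointly convex function over $y\in\mathcal K$ gives a convex function of $x$. For $y\in\mathcal K$ let $t=\|y-\Pi x\|$. Then

$$
\|x-y\|^2\ge\|x-\Pi x\|^2+t^2,\qquad f(y)\ge f(\Pi x)-t .
$$

Since $t^2/(4\Delta)-t\ge-\Delta$, the choice $y=\Pi x$ is within $\Delta$ of the minimum defining $g(x)$. Replacing $f(\Pi x)$ by $\tilde f(\Pi x)$ costs another $\Delta$.

The bounds $g\ge f^*$ and $g\le f$ are immediate. For the last claim, each function $x\mapsto\|x-y\|^2/(4\Delta)$ has partial derivatives bounded by $1/\Delta$ on $Q$. ∎

For $\xi\in[0,h)^d$, the hyperplanes $x_i\in\xi_i+h\mathbb Z$ cut $Q$ into boxes, which we call *$\xi$-cells*.

---

**Algorithm 1** (Random-cell walk)

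1. Set $\tau=32\Delta$, $h=\Delta^2/d$ and $T=\lceil10^5h^{-3}\rceil$. Draw $x_0$ uniformly from $Q$.
2. For $t=0,\dots,T-1$:
   - Draw $\xi$ uniformly from $[0,h)^d$.
   - Draw $y$ uniformly from the $\xi$-cell of $x_t$, and accept it with probability $\frac12e^{(\tilde g(x_t)-\tilde g(y))/\tau}$. Repeat in the same cell until some $y$ is accepted, and set $x_{t+1}=y$.
3. Stop early if the total number of trials reaches $16T$.

---

**Algorithm 2** (Descent with radius $r$)

1. Set $\eta=\epsilon\Delta^2/(8d^2)$, $T=\lceil16/(\eta\epsilon)\rceil$ and $x_0=0$.
2. For $t=0,\dots,T-1$, draw a uniform unit vector $u$ and set
$$
v_t=\frac dr\big(\tilde g(x_t+ru)-\tilde g(x_t)\big)u,\qquad x_{t+1}=\Pi(x_t-\eta v_t).
$$

---

**Lemma 5.2** (Walk). *If $\Delta=\epsilon/(128d)$, then with probability at least $1/2$ Algorithm 1 visits a point with $g\le f^*+\epsilon/2$.*

**Lemma 5.3** (Descent). *Let $r\le\epsilon/8$ and $\Delta\le\epsilon r/(16\sqrt d)$, and suppose $p\in\mathbb B_r(z)\subseteq\mathcal K$. Then with probability at least $1/2$ Algorithm 2 visits a point with $g\le f(p)+\epsilon/2$.*

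**Lemma 5.4** (Rolling ball). *If $d\ge2$, $\mathcal K$ is $\mu$-well-conditioned and $0<r<1/\mu$, then every point of $\mathcal K$ lies in a ball of radius $r$ contained in $\mathcal K$.*

We first deduce the theorems from these lemmas.

*Proof of Theorems 3.2 and 3.3.* Let $\mathcal K'$ be the comparison set: $\mathcal K$ in Theorem 3.2, and $\{x:\mathbb B_\epsilon(x)\subseteq\mathcal K\}$ in Theorem 3.3. We may assume it is nonempty. Let $p$ minimize $f$ on $\mathcal K'$.

If $\Delta=\epsilon/(128d)$, use Algorithm 1. Otherwise $d\ge2$, and we use Algorithm 2. For Theorem 3.2 take $r=\min\{\epsilon,1/\mu\}/8$, with the ball supplied by Lemma 5.4. For Theorem 3.3 take $r=\epsilon/8$ and $z=p$.

Make $\lceil\log_2(1/\delta)\rceil$ independent runs. Among the projections of all visited points, return one with the least value of $\tilde f$. With probability at least $1-\delta$, some visited $x$ satisfies

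$$
\tilde f(\Pi x)\le\tilde g(x)\le f(p)+\frac\epsilon2+2\Delta\le\inf_{\mathcal K'}\tilde f+\frac\epsilon2+3\Delta\le\inf_{\mathcal K'}\tilde f+\epsilon .
$$

The running time is polynomial because $1/\Delta\le128d/\epsilon$. ∎

### 5.1 The walk

*Proof of Lemma 5.2.* Here $\tau=\epsilon/(4d)$. Define two measures on $Q$ by

$$
d\pi=Z^{-1}e^{-\tilde g/\tau}dx,\qquad d\nu=Z^{-1}e^{-g/\tau}dx,
$$

where $Z$ makes $\pi$ a probability measure. By Lemma 5.1, their densities agree within a factor $e^{1/16}$. Write $\|\cdot\|_\pi$ and $\|\cdot\|_\nu$ for the two $L^2$ norms.

On a cell, $\tilde g$ varies by at most $dh/\Delta+4\Delta=5\Delta$. Thus every acceptance probability lies in $[1/4,1]$, and the accepted point has law $\pi$ conditioned on the cell. By Markov's inequality, the cap on trials cuts the run short with probability at most $1/4$. We analyze the walk without this cap.

Its transition operator is $P=\mathbb E_\xi P_\xi$, where $P_\xi$ replaces a function by its $\pi$-average on each $\xi$-cell. Each $P_\xi$ is an orthogonal projection in $L^2(\pi)$. Let $A=\{x\in Q:g(x)>f^*+\epsilon/2\}$. We claim that every bounded Borel function $\phi$ vanishing outside $A$ satisfies

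$$
\|P\phi\|_\pi^2\le(1-10^{-4}h^2)\,\|\phi\|_\pi^2. \tag{1}
$$

*Contracting toward the minimizer.* Let $s=h/(4d)$ and define $C:Q\to Q$ by $Cx=(x+sx^*)/(1+s)$. For $y=Cx$, convexity gives $g(x)\ge g(y)+s(g(y)-f^*)$. Also $dx=(1+s)^d\,dy$. So for every bounded Borel $\psi$,

$$
\|\psi\circ C\|_\nu^2\le\int_Q\psi^2\exp\Big(sd-\frac{s(g-f^*)}\tau\Big)\,d\nu .
$$

The exponent is at most $sd=h/4$ everywhere, and at most $-h/4$ on $A$. The triangle inequality therefore gives

$$
\|\psi-\psi\circ C\|_\nu\le3\|\psi\|_\nu,
\qquad
\|\phi-\phi\circ C\|_\nu\ge(1-e^{-h/8})\|\phi\|_\nu\ge\frac h{16}\|\phi\|_\nu. \tag{2}
$$

*Comparing with one step.* Put $\psi_\xi=\phi-P_\xi\phi$. The points $x$ and $Cx$ differ by at most $2s$ in each coordinate, so they share a cell with probability at least $1-2sd/h=1/2$. When they do,

$$
\phi(x)-\phi(Cx)=\psi_\xi(x)-\psi_\xi(Cx).
$$

Squaring, integrating and applying (2), we obtain

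$$
\frac{h^2}{512}\|\phi\|_\nu^2
\le\frac12\|\phi-\phi\circ C\|_\nu^2
\le\mathbb E_\xi\|\psi_\xi-\psi_\xi\circ C\|_\nu^2
\le9\,\mathbb E_\xi\|\psi_\xi\|_\nu^2 .
$$

Replacing $\nu$ by $\pi$ at both ends costs a factor $e^{1/8}<2$; this is the Holley–Stroock perturbation argument [HS87]. Hence $\mathbb E_\xi\|\psi_\xi\|_\pi^2\ge10^{-4}h^2\|\phi\|_\pi^2$. By Jensen and Pythagoras,

$$
\|P\phi\|_\pi^2\le\mathbb E_\xi\|P_\xi\phi\|_\pi^2=\|\phi\|_\pi^2-\mathbb E_\xi\|\psi_\xi\|_\pi^2,
$$

which proves (1).

*Leaving $A$.* Let $q_t(x)$ be the probability that $x_0,\dots,x_t$ all lie in $A$, given $x_0=x$. Then $q_0=\mathbf 1_A$ and $q_{t+1}=\mathbf 1_A\,Pq_t$. By (1),

$$
\|q_T\|_\pi\le\exp(-10^{-4}h^2T/2)\le e^{-5/h}.
$$

On $Q$, the function $\tilde g/\tau$ varies by at most $(2d/\Delta+4\Delta)/\tau\le1/h$. So the uniform starting law has density at most $e^{1/h}$ with respect to $\pi$. The walk therefore stays in $A$ with probability at most $e^{-4/h}\le1/4$. Adding the probability of an early stop gives the lemma. ∎

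### 5.2 The descent

*Proof of Lemma 5.3.* Let $g_r(x)$ be the average of $g$ over $\mathbb B_r(x)$. This function is convex, and $g_r\ge g$ by Jensen's inequality. Since $g\le f$ on $\mathbb B_r(z)$, we have $g_r(z)\le f(p)+2r$. The divergence theorem gives the identity of [FKM05]:

$$
\nabla g_r(x)=\frac dr\,\mathbb E_u[g(x+ru)u].
$$

Condition on an iterate $x_t$ with $g(x_t)>f(p)+\epsilon/2$. We have $\mathbb Eu=0$, and $\mathbb E|\langle u,x_t-z\rangle|\le1/\sqrt d$ by Cauchy–Schwarz. Therefore

$$
\mathbb E\langle v_t,x_t-z\rangle
\ge\langle\nabla g_r(x_t),x_t-z\rangle-\frac{2\Delta\sqrt d}r
\ge g_r(x_t)-g_r(z)-\frac\epsilon8
\ge\frac\epsilon8 .
$$

Since $x_t\in\mathcal K$, the definition of $\tilde g$ gives

$$
\|v_t\|\le\frac dr\Big(r+2\Delta+\frac{r^2}{4\Delta}\Big)\le\frac d\Delta .
$$

Projection does not increase the distance to $z$, so

$$
\mathbb E\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\frac{\eta\epsilon}4+\frac{\eta^2d^2}{\Delta^2}=\|x_t-z\|^2-\frac{\eta\epsilon}8 .
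$$

Freeze the process at the first iterate with $g\le f(p)+\epsilon/2$, and let $q$ be the probability that there is none. Summing over $t$ gives $qT\eta\epsilon/8\le\|x_0-z\|^2\le1$. Hence $q\le1/2$. ∎

### 5.3 The rolling ball

Lemma 5.4 is a form of Blaschke's rolling theorem [Bla16]. We include a proof.

*Proof of Lemma 5.4.* Let $H(v)=\max_{y\in\mathcal K}\langle y,v\rangle-r\|v\|$. Fix a unit vector $u$ and a maximizer $p$ of $\langle\cdot,u\rangle$ on $\mathcal K$, and put $z=p-ru$. The Lagrange condition gives $\nabla F(p)=\|\nabla F(p)\|u$.

For unit vectors $v$ we have $\langle u,v-u\rangle=-\frac12\|v-u\|^2$. So as $v\to u$, Taylor's formula at $p$ gives

$$
F(z+rv)\le-\frac r2\|\nabla F(p)\|\,\big(1-r\mu-o(1)\big)\,\|v-u\|^2 .
$$

Thus $z+rv\in\mathcal K$ for unit $v$ near $u$. By homogeneity,

$$
H(v)\ge\langle z,v\rangle\quad\text{for all $v$ near $u$, with equality at }v=u. \tag{3}
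$$

Hence $H$ has a local supporting linear function at every nonzero point. This forces $H$ to be convex. Indeed, suppose it rose above its chord on a segment avoiding 0. At the first point where the excess is largest, it would have no local support. Segments through 0 follow by continuity, since $d\ge2$.

A local minimum of a convex function is global, so (3) holds for all $v$. In terms of support functions, this says that $\mathbb B_r(z)\subseteq\mathcal K$. This ball contains $p$, and every boundary point occurs as $p$ for some $u$. The union of all balls of radius $r$ inside $\mathcal K$ is convex and contains $\partial\mathcal K$, so it equals $\mathcal K$. ∎

## 6 Discussion and open problems

### 6.1 Arbitrary Lipschitz constants and diameter

For Lipschitz constant $L$ and diameter $D$, apply the theorems to $\tilde f(Dx)/(LD)$. On a ball, the threshold becomes $\max\{\epsilon^2/(LD\sqrt d),\epsilon/d\}$, as in [LR16].

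### 6.2 Body-specific bounds

Li and Risteski asked what happens on arbitrary bodies. Theorems 3.1(a) and 3.2(a) answer the worst-case form of this question: when queries are confined to the body, the threshold is $\epsilon/d$ up to a logarithm. In particular, the rate $\epsilon^2/\sqrt d$ requires some geometric assumption.

The simplex $\{x\ge0:\sum_i x_i\le1/\sqrt2\}$ is already hard when $\epsilon\le1/(3k)$ and $d\ge6k$. In Construction 4.1, take instead

$$
|S|=k,\qquad f_S(x)=-3k\epsilon\min_{i\in S}x_i,\qquad \Delta_0=6k\epsilon/d .
$$

This function is convex, nonpositive and 1-Lipschitz, with minimum below $-2\epsilon$. At most $d/2$ coordinates of a feasible point exceed $2/d$, so $\Pr[f_S(x)<-\Delta_0]\le2^{-k}$, and Section 4.3 applies. Taking $\epsilon=d^{-1/4}$ shows that the simplex does not in general tolerate noise of order $\epsilon$ when $\epsilon\ge1/\sqrt d$. This corrects a remark made without proof in [LR16, Section 6.2].

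We have not determined the optimal dependence on $\mu$. The short proof also has a cost: Algorithm 1 makes $O(d^9/\epsilon^6)$ queries and uses projections, whereas [BLNR15] makes $\tilde O(d^{4.5})$ queries and needs only a membership oracle for a well-rounded body. It would be interesting to approach that bound with an equally elementary argument.

## References

[AK91] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[Bla16] W. Blaschke. *Kreis und Kugel*. Veit, 1916.

[BLNR15] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015. arXiv:1501.07242.

[DTTG22] D. Dvinskikh, V. Tominin, Y. Tominin and A. Gasnikov. Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114.

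[FKM05] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[HS87] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[Lat26] T. Lattimore. *Bandit Convex Optimisation*. 2026.

[LR16] Y. Li and A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

[LST21] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021. arXiv:2010.03106.

[Mor65] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[Nea17] R. M. Neal. Circularly-coupled Markov chain sampling. arXiv:1711.04399.

[ODG27] M. Obozov, D. Dvinskikh and A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

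[PPTG26] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, 2026 version.

[SV15] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.

[ZLC17] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017. arXiv:1702.05575.
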